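# Almost Sure Convergence of Deep Linear Neural Networks with Multiple Outputs or Unbalanced Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Elkabetz and Cohen (2021) proved that gradient descent over a deep linear neural network of fixed size reaches a global minimum efficiently and almost surely. Their guarantee requires a scalar output, balanced initialization and whitened data, and its iteration count for accuracy $\epsilon$ scales as $1/\epsilon$. We strengthen it in two directions, both at arbitrary depth and with $\ln(1/\epsilon)$ in place of $1/\epsilon$. First, we allow any number $r$ of outputs and any full rank target, provided there are at least $2r$ inputs. Hidden width $r$ suffices, and from near-zero balanced initialization the complexity at fixed depth is polynomial in the dimensions and the condition number. Second, for a scalar output we remove both balancedness and whitening. Almost every initialization leads to a global minimum, whatever the widths, and small Gaussian initialization does so in polynomial time with high probability. For small constant step sizes, this settles the scalar output case of a conjecture of Nguegnang, Rauhut and Terstiege.

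## 1 Introduction

Once a neural network has three layers, its training loss has saddle points with no negative curvature. The origin is one of them, so near-zero initialization places gradient descent where the theory of strict saddles gives no information. Even for linear networks, it is not known in general whether such points are avoided.

Elkabetz and Cohen (2021, Section 5) obtained a positive answer in one setting. They consider a linear network with one output and at least two inputs, trained on whitened data from a random balanced point near zero. By showing that gradient descent tracks gradient flow, they prove that it almost surely attains accuracy $\epsilon$, with a step size of order $\epsilon$ and a number of iterations of order $1/\epsilon$, up to logarithms and factors depending on depth and initialization. With one output and balanced layers, the flow reduces to two variables, a norm and an angle. This reduction is lost when either assumption is dropped.

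We treat each of these two cases. With several outputs, a trajectory may pass a sequence of saddle points and remain near each for a long time. We control it through the part of the first layer that acts on the kernel of the target. This part can decay only in directions where the first layer has already grown, which bounds the smallest singular value from below at all times.

Without balancedness, we follow volumes instead of individual trajectories. The output of the network is affine in each weight, so near a degenerate saddle point the Hessian of the loss is almost traceless. Gradient descent then almost preserves volume, and cannot send a set of positive measure to such points.

### 1.1 Contributions

We prove: *(i)* almost sure linear convergence for any depth and any number of outputs, with polynomial complexity from near-zero balanced initialization (Theorem 4 and Corollary 6); *(ii)* a criterion for evasion of degenerate saddle points of a general analytic function (Theorem 8); *(iii)* convergence from almost every initialization for scalar output networks with arbitrary widths and data (Theorem 11); and *(iv)* a polynomial bound for such networks under independent Gaussian initialization (Theorem 12). The case of several outputs combined with unbalanced initialization remains open.

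### 1.2 Paper Organization

Section 2 fixes the setting. Section 3 treats multiple outputs. Section 4 develops the volume criterion, which Section 5 applies to scalar outputs. Section 6 compares our results with earlier ones, and Section 7 lists open questions. Longer proofs are sketched in the text and given in full in Appendix A.

## 2 Preliminaries: Gradient Descent over Deep Linear Neural Networks

A linear network of depth $n\ge2$ has weight matrices $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $j=1,\dots,n$, collected in a vector $\theta\in\mathbb R^p$. Write $W_{j':j}=W_{j'}\cdots W_j$, with an empty product equal to the identity. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\sigma_i(\cdot)$ for the $i$-th largest singular value. The letter $c$ denotes a sufficiently large absolute constant.

Let $\Sigma\succ0$ be the empirical second moment of the inputs, and $\Lambda$ the empirical cross moment of labels and inputs. Up to an additive constant, the square loss is
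$$f(\theta)=\phi(W_{n:1}),\qquad \phi(W)=\tfrac12\|(W-\Lambda\Sigma^{-1})\Sigma^{1/2}\|_F^2 .$$
Its minimum is zero in all settings considered below. Its gradient has blocks
$$\nabla_jf=W_{n:j+1}^\top\,G\,W_{j-1:1}^\top,\qquad G:=W_{n:1}\Sigma-\Lambda. \tag{1}$$
Gradient descent is the iteration $\theta_{k+1}=\theta_k-\eta\nabla f(\theta_k)$. We write $W_j(k)$ for the layers of $\theta_k$ and $f_k$ for $f(\theta_k)$. If $\eta\|\nabla^2f\|\le1$ on the segment from $\theta_k$ to $\theta_{k+1}$, then
$$f_{k+1}\le f_k-\tfrac\eta2|\nabla f(\theta_k)|^2. \tag{2}$$

Let $D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top$. A point is *balanced* if all $D_j$ vanish. Random balanced initialization (Arora et al., 2019a) draws $W_{n:1}$ from some distribution and factors it into balanced layers. Gradient flow conserves each $D_j$ (Arora et al., 2018; Du et al., 2018). The discrete counterpart is also standard.

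**Lemma 1.** *If (2) holds at all steps before $k$, then $\|D_j(k)-D_j(0)\|_F\le2\eta f_0$ for all $j$.*

**Proof.** By (1), $W_{j+1}^\top\nabla_{j+1}f=(\nabla_jf)W_j^\top$. One step therefore changes $D_j$ by $\eta^2(\nabla_{j+1}f^\top\nabla_{j+1}f-\nabla_jf\nabla_jf^\top)$, whose Frobenius norm is at most $\eta^2|\nabla f|^2$. Sum over the steps and use (2). ∎

## 3 Multiple Outputs: Trajectories Stay Away from Low Rank

In this section the network has $r:=d_n$ outputs, the inputs are whitened ($\Sigma=I$), the labels are scaled so that $\|\Lambda\|=1$, and $\sigma:=\sigma_r(\Lambda)>0$. Write $\Lambda=LQ$, with $L=(\Lambda\Lambda^\top)^{1/2}$ and $QQ^\top=I$. Then $\Pi:=I-Q^\top Q$ is the orthogonal projection onto $\ker\Lambda$. With $A:=W_{n:2}$, the first layer obeys
$$W_1(k+1)=(I-\eta A_k^\top A_k)W_1(k)+\eta A_k^\top\Lambda. \tag{3}$$
The last term does not affect $W_1\Pi$. We consider balanced initializations for which $W_1\Pi$ has rank $r$.

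For such an initialization, we may assume that all hidden widths equal $r$. Indeed, the column space of $W_j(0)$ and the row space of $W_{j+1}(0)$ are the same $r$-dimensional subspace. By (1), the columns of $W_j(k)$ and the rows of $W_{j+1}(k)$ never leave it.

### 3.1 Continuous Analysis

Fix $\mu\in(0,1)$ and let $B:=4\sqrt r$. Call $\theta$ *regular* if it is balanced and the singular values $s_1,\dots,s_r$ of $W_1$ lie in $[\mu,B^{1/n}]$. For a function $\Phi$ of $\theta$, let $\dot\Phi:=-\langle\nabla\Phi,\nabla f\rangle$ be its derivative along gradient flow.

When all layers have rank $r$, let $O_j=W_j(W_j^\top W_j)^{-1/2}$ for $j\ge2$, and define the *misalignment*
$$\mathcal E(\theta):=\big\|L^{1/2}\big(O_n\cdots O_2(W_1W_1^\top)^{1/2}-QW_1^\top\big)\big\|_F^2 .$$
At a regular point there is a singular value decomposition $W_{n:1}=\sum_is_i^nu_iv_i^\top$, and
$$\mathcal E=\sum_is_i^2a_i,\qquad a_i:=|L^{1/2}(u_i-Qv_i)|^2\le4 .$$
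Luo et al. (2025) discovered that this sum is non-increasing for square matrices. We need a rectangular version with a rate.

**Lemma 2.** *At a regular point, $\dot{\mathcal E}\le-2\sigma\mathcal D$, where $\mathcal D:=\sum_is_i^na_i$.*

**Proof sketch** (full proof in Subappendix A.2). The first and last layers give the stated term. The rotation of the intermediate polar factors contributes minus a sum of squares. ∎

Let $\chi(s):=\int_0^s\max\{0,1-4t^n/\sigma\}\,dt\in[0,1]$ and $\Theta(\theta):=\sum_{i=1}^r\chi(\sigma_i(W_1))$. Define the non-negative potential
$$F:=\frac3{\sigma^2}\mathcal E+\frac{8\mu}\sigma(r-\Theta)+\frac{32\mu}{\sigma^2}\|W_1\Pi\|_F^2 .$$
In (3), a hidden direction $\xi$ is contracted at rate $|A\xi|^2$. The next proposition bounds this rate by two terms, both of which will telescope.

**Proposition 3.** *Let $\theta$ be regular, let $|\xi|\le1$, and suppose that $x:=W_1^\top\xi$ satisfies $|\Pi x|\le\mu$. Then*
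$$|A\xi|^2\le2B\big(\langle Qx,A\xi\rangle-\dot F\big).$$

**Proof sketch** (full proof in Subappendix A.3). If $v_i=Q^\top u_i$ for all $i$, then $\langle Qx,A\xi\rangle$ is a positive quadratic form in $\xi$ that dominates $|A\xi|^2/B$. In general there are two errors, caused by $u_i-Qv_i$ and by $\Pi v_i$. The decrease of $F$ covers both. ∎

### 3.2 Translation to Gradient Descent

**Theorem 4.** *Let $\theta_0$ be balanced, with $\|W_1(0)\|\le1$ and $\omega:=\sigma_r(W_1(0)\Pi)>0$. Set*
$$\Gamma:=\begin{cases}16&\text{if }\|W_1(0)\|\le\sigma/(30r)\text{ or }r=1,\\ 2\exp\big(2(30r/\sigma)^{n+1}\big)&\text{otherwise.}\end{cases}$$
*Suppose that*
$$0<\mu\le\min\Big\{\frac\omega\Gamma,\ \frac{\sigma^2}{3000r^2}\Big\},\qquad 0<\eta\le\mu^{2n}\Big(\frac\mu{nr}\Big)^c .$$
*Then for every $k\ge0$,*
$$\sigma_r(W_1(k))\ge\mu\qquad\text{and}\qquad f_k\le2r\big(1-\tfrac12\eta\mu^{2n-2}\big)^k .$$

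**Proof sketch** (full proof in Subappendix A.4). While $\sigma_r(W_1)\ge\mu$, the iterates are close to regular points and the loss decays at the stated rate. Suppose the bound first fails at step $m$, in a unit direction $\xi_m$. Propagate this direction backwards by $\xi_k=(I-\eta A_k^\top A_k)\xi_{k+1}$. By (3), the vector $\Pi W_1(k)^\top\xi_k$ does not depend on $k$, so $\omega|\xi_0|<\mu$. For near-zero initialization, summing Proposition 3 gives $|\xi_0|\ge1/2$, a contradiction. A larger initialization first spends a bounded time reducing its misalignment. ∎

**Remark 5.** The hypothesis $\omega>0$ requires $d_0\ge2r$. For $r=1$ this is the condition $d_0>1$ of Elkabetz and Cohen. The case $d_n\ge2d_0$ follows by transposing all matrices. Square targets present a real obstruction: balanced gradient flow preserves the rank of $W_{n:1}$ (Bah et al., 2022), and hence the sign of its determinant.

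**Corollary 6.** *Let $d_0\ge2r$, let all hidden widths be at least $r$, and use random balanced initialization.*

*(i) If $W_{n:1}(0)$ has a density supported in $\{\|W\|\le1\}$, then almost surely Theorem 4 applies.*

*(ii) Let $W_{n:1}(0)=\alpha^nX/\|X\|$, where $X$ has independent standard Gaussian entries and $0<\alpha\le\sigma/(30r)$. For $\delta\in(0,1)$, with probability at least $1-\delta$, Theorem 4 applies with $\mu=\alpha^2\delta^2/(48r^2\sqrt{d_0})$. With the largest permitted step size, every accuracy $\epsilon\in(0,1]$ is then attained within*
$$\big(d_0/(\alpha\delta)\big)^{O(n)}\ln(2/\epsilon)$$
*iterations.*

**Proof.** Balancedness gives $\|W_j\|=\|W_{n:1}\|^{1/n}$, so $\omega\ge\sigma_r(W_{n:1}(0)\Pi)/\|W_{n:1}(0)\|^{1-1/n}$. Since $\Pi$ has rank at least $r$, part (i) follows.

For (ii), $\sigma_r(X\Pi)\ge\sigma_r(X')$ for an $r\times r$ standard Gaussian matrix $X'$. The distance from any row of $X'$ to the span of the others is distributed as $|N(0,1)|$. With probability at least $1-\delta/2$, all these distances exceed $\delta/(2r)$. Their inverse squares sum to $\|X'^{-1}\|_F^2$, so $\sigma_r(X')\ge\delta/(2r^{3/2})$. By Markov's inequality, $\|X\|^2\le2rd_0/\delta$ with probability at least $1-\delta/2$. On both events, $\omega\ge\alpha\delta^{3/2}/(3r^2\sqrt{d_0})\ge16\mu$. The other constraint on $\mu$ follows from the bound on $\alpha$. ∎

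For $r=1$, part (i) covers the random initializations of Elkabetz and Cohen, with $\Gamma=16$. As in their result, the step size depends on the point drawn. It no longer depends on the accuracy.

## 4 Degenerate Saddle Points: Evasion Determined by Volume

In this section $f:\mathbb R^p\to\mathbb R$ is any non-constant real analytic function. Write
$$H:=\nabla^2f,\qquad\lambda(\theta):=\max\{0,-\lambda_{\min}(H(\theta))\},\qquad T(\theta):=\theta-\eta\nabla f(\theta).$$
Let $\mathcal K$ be a compact convex set on which $\eta\|H\|\le1/2$.

**Lemma 7.** *Let $E$ be a measurable set of initializations for which $\theta_0,\dots,\theta_{k-1}\in\mathcal K$ and*
$$\sum_{i<k}\big(\eta\operatorname{Tr}H(\theta_i)+\eta^2\|H(\theta_i)\|_F^2\big)\le a. \tag{4}$$
*Then $\int_Eg(T^k\theta)\,d\theta\le e^a\int_{\mathbb R^p}g$ for every measurable $g\ge0$.*

**Proof.** On $\mathcal K$, the map $T$ is the identity minus a contraction, so it is injective. Hence $T^k$ is injective on $E$. Since $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$, its Jacobian determinant on $E$ is at least $e^{-a}$. Now change variables. ∎

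**Theorem 8.** *Let $\mathcal Z\subseteq\mathcal K$ be closed, and suppose that for some constant $C_0$,*
$$\operatorname{Tr}H\le C_0\big(\lambda^2+|\nabla f|^2\big)\quad\text{on }\mathcal Z. \tag{5}$$
*Then the initializations whose iterates all lie in $\mathcal Z$ form a set of Lebesgue measure zero.*

**Proof sketch** (full proof in Subappendix A.5). By Lemma 7, it suffices to show that $\sum_k\lambda(\theta_k)^2<\infty$ for almost every such trajectory. Cut the trajectory into blocks, in each of which it moves a distance proportional to $\lambda$. Negative curvature makes long blocks exponentially rare in volume. A Borel–Cantelli argument then bounds the duration of each block in terms of the volume contraction accumulated before it. The resulting recursion stays bounded because the trajectory has finite length. ∎

Condition (5) holds near every strict saddle point, and it holds everywhere if $f$ is harmonic. In particular, it allows critical points at which the Hessian vanishes.

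## 5 Scalar Output: Balancedness and Whitening are Unnecessary

Return to the loss of Section 2, now with $d_n=1$, arbitrary widths and $\Lambda\ne0$. Normalize $\|\Sigma\|=|\Lambda|=1$, which amounts to rescaling $\theta$ and $\eta$, and let $\kappa:=1/\lambda_{\min}(\Sigma)$. Then
$$|G|^2\ge2f/\kappa,\qquad\tfrac12\le\phi(0)\le\tfrac\kappa2. \tag{6}$$
We first reduce the problem to bringing the loss below its value at the origin.

**Lemma 9.** *Let $R\ge1$, $b:=3nR\kappa$, $|\theta_0|\le R$ and $\eta\le b^{-cn}$. Then $\eta\|H\|\le1/2$ on $\mathcal K:=\{\max_j\|W_j\|\le2b\}$, and every iterate satisfies $\max_j\|W_j\|\le b$ and (2). If $f_K\le\phi(0)-\gamma$ for some $\gamma>0$, then*
$$f_{K+k}\le\frac\kappa2\Big(1-\frac{\eta\gamma^2}{\kappa b^2}\Big)^k\quad\text{for all }k\ge0.$$

**Proof sketch** (full proof in Subappendix A.6). Boundedness follows from Lemma 1. Below the level $\phi(0)-\gamma$, the product $W_{n:2}$ is bounded away from zero, so the gradient of the first layer dominates the loss. ∎

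**Lemma 10.** *Condition (5) holds on every compact set on which $f\ge\phi(0)$.*

**Proof sketch** (full proof in Subappendix A.7). The first diagonal block of $H$ is of order $|\nabla f|^2$. When the gradient is small, the block coupling layer $j$ to layer $1$ has norm at least a constant times the square root of the norm of the $j$-th diagonal block. Since $H+\lambda I$ is positive semidefinite, that diagonal block must be small. ∎

**Theorem 11.** *Let $R\ge1$ and $0<\eta\le(3nR\kappa)^{-cn}$. For Lebesgue almost every $\theta_0$ with $|\theta_0|\le R$, the loss $f_k$ converges to its global minimum at a linear rate.*

**Proof.** Take $\mathcal K$ from Lemma 9, and let $\mathcal Z=\mathcal K\cap\{f\ge\phi(0)\}$. By Lemma 10 and Theorem 8, almost every trajectory leaves $\mathcal Z$. It stays in $\mathcal K$, so $f_K<\phi(0)$ for some $K$. Lemma 9 gives the rate. ∎

Theorem 11 uses one step size for all initializations in the ball, but its constants depend on $\theta_0$ in an unspecified way. Near zero, they can be made explicit.

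**Theorem 12.** *Let $\delta\in(0,1/2]$ and $N:=p\kappa/\delta$. Suppose that $\theta_0$ has independent centered Gaussian entries with standard deviation $\alpha\in(0,N^{-c}]$, and that $0<\eta\le N^{-cn}$. With probability at least $1-\delta$, for every $\epsilon\in(0,1]$,*
$$f_k\le\epsilon\qquad\text{whenever}\qquad k\ge\frac{N^{cn}}{\eta\,\alpha^{2n}}\ln\frac2\epsilon .$$

**Proof sketch** (full proof in Subappendix A.8). While the loss is above $\phi(0)$, gradient flow does not increase $|\theta|$, so it moves towards higher Gaussian density. Gradient descent nearly does the same, and it nearly preserves volume. Thus, on the event that the loss has not yet dropped, the law of $\theta_k$ is at most $e^2$ times the initial law, in any dimension. Small gradients are unlikely under the initial law, so they remain unlikely, and the loss must drop. ∎

**Remark 13.** Theorems 11 and 12 extend to singular $\Sigma$, with $\kappa$ defined by the smallest nonzero eigenvalue. The restriction of $W_1$ to $\ker\Sigma$ neither moves nor affects the other weights, so it can be discarded.

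**Remark 14.** A dependence of the form $\alpha^{-\Omega(n)}$, as in Corollary 6 and Theorem 12, is unavoidable for $n\ge3$. Suppose that $\|W_j(0)\|\le\alpha\le1/4$ for all $j$. While all layers have norm at most $2\alpha$, each moves by at most $2\eta(2\alpha)^{n-1}$ per step. Hence $f_k\ge9/32$ for all $k\le(2\alpha)^{2-n}/(4\eta)$.

## 6 Related Work

Guarantees for deep linear networks can be grouped by how they deal with saddle points. One group excludes them by assumption. Arora et al. (2019a) require an initial loss below that of every rank deficient matrix. Min et al. (2023) impose conditions on the initial imbalance. Du and Hu (2019) require large widths. Elhishi et al. (2026) give sharp gradient inequalities that hold once the loss is small. For two layers, Ye and Du (2021) prove convergence from small random initialization.

A second group allows deep networks to pass near saddle points. Besides Elkabetz and Cohen (2021), it includes Eftekhari (2020) and Chen et al. (2022), who analyze balanced gradient flow when some layer has a single neuron. The work closest to Theorem 4 is that of Luo et al. (2025), from which we take the misalignment. They treat four square layers, a target with equal singular values, and a loss with a balancing regularizer. Over the reals, their success probability is close to one half, and they leave arbitrary depth and arbitrary targets open. Theorem 4 covers any depth and any full rank target, almost surely and without regularization. It does not contain their result, since they allow square targets and independent Gaussian layers.

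Convergence from almost every initialization was conjectured for gradient flow by Chitour et al. (2023) and Bah et al. (2022), and for gradient descent by Nguegnang et al. (2024). For $n\ge3$, the latter two works show that the limit is almost surely optimal among matrices of its own rank. With a scalar output, this leaves open convergence to the zero mapping. Theorem 11 excludes that outcome, under a step size bound that is exponentially small in depth, which theirs need not be. Elkabetz and Cohen also allow some imbalance, but only of a size polynomially small in $\epsilon$ and $\|W_{n:1}(0)\|$. Jacot et al. (2021) study escape of gradient flow from the origin as the initialization scale vanishes, under an additional assumption for depth above three. Shamir (2019) proves exponential dependence on depth for networks of width one.

Theorem 8 complements the strict saddle theorem of Lee et al. (2016). Deriving almost everywhere behavior from volume is classical; see Rantzer (2001). Our estimate on long stays near negative curvature adapts the coupling argument of Jin et al. (2017), and our length estimate is a standard use of the Łojasiewicz inequality (cf. Attouch and Bolte, 2009). To our knowledge, condition (5), the backward argument behind Theorem 4, and the density comparison behind Theorem 12 are new.

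## 7 Conclusion

### 7.1 Summary

The almost sure convergence guarantee of Elkabetz and Cohen extends to multiple outputs. For a scalar output, it extends to unbalanced initialization and arbitrary data. In both cases convergence is linear, and from near-zero initialization the complexity at fixed depth is polynomial.

### 7.2 Discussion

Theorem 4 leaves open rank deficient targets, non-whitened inputs and the range $r<d_0<2r$. For $r>1$, its bound is polynomial only when the initial scale is small relative to $\sigma/r$. We have not optimized exponents, and claim no improvement in the dependence on the initial scale.

The general conjecture for several outputs also remains open. At a degenerate saddle point of positive rank, the directions already learned contribute a constant to the trace of the Hessian, so (5) fails. A volume argument would first have to factor out these directions.

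## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019a.
- S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019b.
- H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Mathematical Programming, 2009.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. Information and Inference, 2022.
- K. Chen, D. Lin, Z. Zhang. Global convergence analysis of deep linear networks with a one-neuron layer. arXiv:2201.02761, 2022.
- Y. Chitour, Z. Liao, R. Couillet. A geometric approach of gradient descent algorithms in linear neural networks. Mathematical Control and Related Fields, 2023.
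- S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. ICML, 2019.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- A. Eftekhari. Training linear neural networks: Non-local convergence and complexity results. ICML, 2020.
- A. Elhishi, C. Roux, A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.
- O. Elkabetz, N. Cohen. Continuous vs. discrete optimization of deep neural networks. NeurIPS, 2021. arXiv:2107.06608.
- A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
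- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. Les Équations aux Dérivées Partielles, 1963.
- M. Luo, W. Xu, X. Gao, M. Fazel, S. Du. Global convergence of four-layer matrix factorization under random initialization. arXiv:2511.09925, 2025.
- H. Min, R. Vidal, E. Mallada. On the convergence of gradient flow on multi-layer linear models. ICML, 2023.
- G. M. Nguegnang, H. Rauhut, U. Terstiege. Convergence of gradient descent for learning linear neural networks. Advances in Continuous and Discrete Models, 2024. arXiv:2108.02040.
- A. Rantzer. A dual to Lyapunov's stability theorem. Systems & Control Letters, 2001.
- O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
- T. Ye, S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. NeurIPS, 2021.

## Appendix A Deferred Proofs

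### A.1 Notations

Constants hidden in $O(\cdot)$ are absolute and independent of $c$, except in Subappendix A.5.

At a regular point, the layers have the form $W_j=R_jSR_{j-1}^\top$. Here $S=\operatorname{diag}(s_i)$, the matrices $R_1,\dots,R_n$ are orthogonal, and $R_0$ has orthonormal columns. Thus $O_j=R_jR_{j-1}^\top$. Put $U=R_n$ and $V=R_0$, with columns $u_i$ and $v_i$, and let
$$\Delta:=U-QV,\qquad M:=U^\top\Lambda V,\qquad\pi_i:=|\Pi v_i|^2 .$$

### A.2 Proof of Lemma 2

Gradient flow preserves balancedness. Along it, therefore, $\mathcal E=\|L^{1/2}Z\|_F^2$, where
$$Z:=W_nO_{n-1}\cdots O_2-QW_1^\top=\Delta SR_1^\top .$$
By (1), $\dot W_n=-GVS^{n-1}R_{n-1}^\top$ and $\dot W_1^\top=-G^\top US^{n-1}R_1^\top$. For $1<j<n$,
$$X_j:=R_j^\top\dot W_jR_{j-1}=S^{n-j}(M-S^n)S^{j-1}.$$
The matrix $\Omega_j:=R_j^\top\dot O_jR_{j-1}$ is skew-symmetric. Differentiating the polar decomposition of $W_j$ gives $\Omega_jS+S\Omega_j=X_j-X_j^\top$. Hence $\Omega:=\sum_{j=2}^{n-1}\Omega_j$ has entries
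$$\Omega_{il}=w_{il}(M_{il}-M_{li}),\qquad w_{il}:=\frac{\sum_{j=2}^{n-1}s_i^{n-j}s_l^{j-1}}{s_i+s_l}=w_{li}\ge0 .$$
Since $G=US^nV^\top-LQ$, we have $-GV+QG^\top U=-L\Delta-\Delta S^n$. Consequently
$$\dot ZR_1=-L\Delta S^{n-1}-\Delta S^{2n-1}+US\Omega,$$
and
$$\tfrac12\dot{\mathcal E}=-\|L\Delta S^{n/2}\|_F^2-\|L^{1/2}\Delta S^n\|_F^2+\langle SU^\top L\Delta S,\Omega\rangle .$$
The first term is at most $-\sigma\mathcal D$. In the last term, $U^\top L\Delta=U^\top LU-M$, and the symmetric matrix $SU^\top LUS$ is orthogonal to $\Omega$. That term thus equals
$$-\langle SMS,\Omega\rangle=-\sum_{i<l}s_is_lw_{il}(M_{il}-M_{li})^2\le0.\qquad∎$$

### A.3 Proof of Proposition 3

We first bound $\dot F$. By (1), the $i$-th diagonal entry of $R_1^\top\frac d{dt}(W_1W_1^\top)R_1$ is $2s_i^n(M_{ii}-s_i^n)$ (cf. Arora et al., 2019b). Therefore
$$\dot\Theta=\sum_i\chi'(s_i)s_i^{n-1}(M_{ii}-s_i^n).$$
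We have
$$M_{ii}=u_i^\top Lu_i-u_i^\top L(u_i-Qv_i)\ge\tfrac12u_i^\top Lu_i-\tfrac12a_i\ge\tfrac12(\sigma-a_i).$$
Also $s_i\ge\mu$, $0\le\chi'\le1$, and $\chi'(s)=0$ unless $s^n\le\sigma/4$. Hence
$$\dot\Theta\ge\frac\sigma4\sum_i\chi'(s_i)s_i^{n-1}-\frac{\mathcal D}{2\mu}.$$
Since $\Lambda\Pi=0$, the derivative of $\|W_1\Pi\|_F^2$ is $-2\|W_{n:1}\Pi\|_F^2=-2\sum_is_i^{2n}\pi_i$. Combining these facts with Lemma 2 and $\pi_i\le1$ gives
$$-\dot F\ge\frac{2\mathcal D}\sigma+\mu\sum_is_i^{n-1}\pi_i\Big(2\chi'(s_i)+\frac{64s_i^{n+1}}{\sigma^2}\Big).$$
If $s_i^n\le\sigma/8$, the first summand in the parentheses is at least one. Otherwise $s_i\ge\sigma/8$, and the second summand is at least one. Thus
$$-\dot F\ge\frac{\mathcal D}\sigma+\mathcal R,\qquad\mathcal R:=\mu^2\sum_is_i^{n-2}\pi_i. \tag{7}$$

Now let $\zeta=R_1^\top\xi$ and $z=|S^{n/2}\zeta|$, so that $x=VS\zeta$ and $A\xi=US^{n-1}\zeta$. From $Q^\top U=V+Q^\top\Delta-\Pi V$ we obtain
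$$\langle Qx,A\xi\rangle=z^2+\langle Qx,\Delta S^{n-1}\zeta\rangle-\langle\Pi x,\Pi VS^{n-1}\zeta\rangle .$$
Hölder's inequality and $|\zeta|\le1$ give $|S\zeta|\le z^{2/n}$ and $|S^{n/2-1}\zeta|\le z^{1-2/n}$. The second term is therefore at most
$$|S\zeta|\,\|\Delta S^{n/2}\|_F\,|S^{n/2-1}\zeta|\le z\sqrt{\mathcal D/\sigma}$$
in absolute value. The third is at most $\mu\|\Pi VS^{n/2-1}\|_F\,z=z\sqrt{\mathcal R}$ in absolute value. Using $z\sqrt y\le z^2/4+y$ twice, and then (7),
$$\langle Qx,A\xi\rangle\ge\tfrac12z^2-\mathcal D/\sigma-\mathcal R\ge\tfrac12z^2+\dot F .$$
Finally, $|A\xi|^2\le z^2\max_is_i^{n-2}\le Bz^2$. ∎

### A.4 Proof of Theorem 4

Let $\mathsf P$ denote a quantity bounded by $(nr/\mu)^{O(1)}$, which may change from line to line. Note that $1/\sigma\le\mathsf P$ and $f_0\le2r$. Let $m\ge1$ be the first index with $\sigma_r(W_1(m))<\mu$, or $m=\infty$ if there is none. We prove the rate up to step $m$, and then show that $m$ cannot be finite.

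#### A.4.1 One Step

Let $k<m$, and assume inductively that (2) holds at all earlier steps. Lemma 1 gives $\|D_j(k)\|_F\le4r\eta$. Take polar decompositions $W_j=O_j(W_j^\top W_j)^{1/2}$ of the layers $j\ge2$ of $\theta_k$, and define a balanced point $\hat\theta_k$ by
$$\hat W_1=W_1,\qquad\hat W_{j+1}=O_{j+1}(\hat W_j\hat W_j^\top)^{1/2}.$$
We have
$$\|\hat W_{j+1}\hat W_{j+1}^\top-W_{j+1}W_{j+1}^\top\|_F=\|\hat W_j\hat W_j^\top-W_{j+1}^\top W_{j+1}\|_F,$$
and by induction on $j$, both sides are at most $4jr\eta$. If $X\succeq\mu^2I$ and $Y\succeq0$, then $\|X^{1/2}-Y^{1/2}\|_F\le\|X-Y\|_F/\mu$. Hence $\|\hat W_j-W_j\|_F\le\varepsilon:=4nr\eta/\mu$.

For $c$ large, it follows that
$$\|\hat W_{n:1}-W_{n:1}\|\le\|W_1\|^n\big((1+\varepsilon/\mu)^n-1\big)\le\tfrac14\|W_1\|^n .$$
Since $\|\hat W_{n:1}\|=\|W_1\|^n$ and $\|W_{n:1}\|\le1+\sqrt{2f_0}\le3\sqrt r$, we get $\|W_1\|^n\le B$. So $\hat\theta_k$ is regular. It has the same first layer and polar factors as $\theta_k$, and hence the same misalignment.

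On the ball of radius $\mu/n$ around $\hat\theta_k$, all layers have singular values at least $\mu/2$, and all products of consecutive layers have norm at most $eB$. On this ball, the gradients of $f$, $\mathcal E$ and $F$ are bounded by $\mathsf P$ and are $\mathsf P$-Lipschitz. For $f$ and $\|W_1\Pi\|_F^2$, this follows from the product rule. For $\mathcal E$, use also that the $O_j$ are orthogonal, and that the matrix square root and its inverse have first and second derivatives bounded by $\mathsf P$ on $\{X\succeq\mu^2I/4\}$. For $\Theta$, we have $\nabla_1\Theta=g(W_1W_1^\top)W_1$ with $g(t)=\chi'(\sqrt t)/\sqrt t$. The function $g$ is $\mathsf P$-Lipschitz on $[\mu^2/4,\infty)$, and so it is $\mathsf P$-Lipschitz in Frobenius norm on symmetric matrices with spectrum there.

Both $\theta_k$ and $\theta_{k+1}$ therefore lie within $\mathsf P\eta$ of $\hat\theta_k$. For $c$ large, (2) holds at step $k$, which closes the induction. We also obtain $\|A_k\|^2,\|A_{k+1}\|^2\le17r$ and
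$$\big|\Phi(\theta_{k+1})-\Phi(\theta_k)-\eta\dot\Phi(\hat\theta_k)\big|\le\mathsf P\eta^2\qquad\text{for }\Phi\in\{\mathcal E,F\}. \tag{8}$$
Finally, $|\nabla f(\theta_k)|^2\ge2\sigma_r(A_k)^2f_k$ and $\sigma_r(A_k)^2\ge(\mu-\varepsilon)^{2n-2}\ge\mu^{2n-2}/2$. Hence
$$f_{k+1}\le\big(1-\eta\sigma_r(A_k)^2\big)f_k\le\big(1-\tfrac12\eta\mu^{2n-2}\big)f_k. \tag{9}$$
This proves the theorem if $m=\infty$.

#### A.4.2 Backward Propagation

Suppose that $m<\infty$. Then $\sigma_r(W_{n:1}(m))\le\sqrt{17r}\,\mu\le\sigma/2$, so $f_m\ge\sigma^2/8$. By (9), $m\eta\le\mathsf P\mu^{-2n}$. For $c$ large, an error of the form $\mathsf Pm\eta^2$ is thus at most $1/8$.

Choose a unit vector $\xi_m$ with $|W_1(m)^\top\xi_m|<\mu$, and define
$$\xi_k:=(I-\eta A_k^\top A_k)\xi_{k+1}\quad(k<m),\qquad x_k:=W_1(k)^\top\xi_k\quad(k\le m).$$
Then $|\xi_k|\le1$, and (3) gives
$$x_{k+1}=x_k+\eta\Lambda^\top A_k\xi_{k+1}.$$
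In particular, $\Pi x_k=\Pi x_m$ has norm less than $\mu$ for every $k\le m$.

Let $q(x):=|L^{-1/2}Qx|^2$. Expanding squares and using $Q\Lambda^\top=L$,
$$|\xi_{k+1}|^2-|\xi_k|^2\le2\eta|A_k\xi_{k+1}|^2,\qquad q(x_{k+1})-q(x_k)\ge2\eta\langle Qx_k,A_k\xi_{k+1}\rangle .$$
With $\hat A_k=\hat W_{n:2}$, we have $|A_k\xi_{k+1}-\hat A_k\xi_k|\le\mathsf P\eta$. Define
$$\Psi_k:=|\xi_k|^2-2Bq(x_k)+4BF(\theta_k).$$
By (8), and by Proposition 3 applied at $\hat\theta_k$,
$$\Psi_{k+1}-\Psi_k\le2\eta\Big(|\hat A_k\xi_k|^2-2B\langle Qx_k,\hat A_k\xi_k\rangle+2B\dot F(\hat\theta_k)\Big)+\mathsf P\eta^2\le\mathsf P\eta^2 .$$
Moreover, $\Psi_m\ge1-2B\mu^2/\sigma\ge0.99$.

Put $\nu:=\sigma/(30r)$, and suppose that $\mathcal E(\theta_\ell)\le4r\nu^2$ for some $\ell\le m$. By (3), $\|W_1(\ell)\Pi\|\le1$. Therefore
$$4BF(\theta_\ell)\le16\sqrt r\Big(\frac1{75r}+\frac{40\mu r}{\sigma^2}\Big)\le0.43,$$
and $|\xi_\ell|^2\ge0.99-0.43-\frac18>\frac14$. Since $|\Pi x_\ell|<\mu$, we conclude that
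$$\sigma_r(W_1(\ell)\Pi)<2\mu. \tag{10}$$
Inequality (10) also holds for $\ell=m$, regardless of the misalignment.

#### A.4.3 Conclusion

If $\|W_1(0)\|\le\nu$, then $\mathcal E(\theta_0)\le4r\nu^2$. So (10) gives $\omega<2\mu$, a contradiction.

If $r=1$, then $\sigma=1$ and $A_k$ is a scalar. By (3) and (9),
$$|W_1(m)\Pi|=\omega\prod_{k<m}(1-\eta A_k^2)\ge\omega f_m/f_0\ge\omega/16\ge\mu,$$
which contradicts the definition of $m$.

In the remaining case, let $\ell\le m$ be the first index with $\mathcal E(\theta_\ell)\le4r\nu^2$, or $\ell=m$ if there is none. For $k<\ell$, Hölder's inequality and $\sum_ia_i\le4r$ give
$$\mathcal D(\hat\theta_k)\ge4r\big(\mathcal E(\theta_k)/4r\big)^{n/2}\ge4r\nu^n .$$
For $c$ large, $\mathsf P\eta\le\mu^{2n}\le\sigma\nu^n$. By Lemma 2 and (8), each of these steps therefore decreases $\mathcal E$ by at least $4r\sigma\nu^n\eta$. Since $\mathcal E(\theta_0)\le4r$, we get $\ell\eta\le1/(\sigma\nu^n)$. Now (3) yields
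$$\sigma_r(W_1(\ell)\Pi)\ge\omega(1-17r\eta)^\ell\ge\omega e^{-34r\ell\eta}\ge\omega\exp(-2\nu^{-n-1})\ge2\mu,$$
contradicting (10). Hence $m=\infty$. ∎

### A.5 Proof of Theorem 8

In this proof, $C$ denotes constants that may depend on $f$, $\mathcal K$, $\eta$ and $C_0$. Let $\mathcal T$ be the closed set of initializations whose iterates all lie in $\mathcal Z$. On $\mathcal T$, define
$$V_k:=\sum_{i<k}\big(\lambda(\theta_i)^2+|\nabla f(\theta_i)|^2\big).$$
We have $\|H\|_F\le\operatorname{Tr}H+2p\lambda$. By (5) and compactness, $\|H\|_F^2\le C(\lambda^2+|\nabla f|^2)$ on $\mathcal Z$. Lemma 7 then gives, for every measurable set $\mathcal N$ and every $m\ge0$,
$$\operatorname{vol}\{\theta_0\in\mathcal T:V_k\le m,\ \theta_k\in\mathcal N\}\le e^{Cm}\operatorname{vol}(\mathcal N). \tag{11}$$

#### A.5.1 Long Stays Are Rare

Let $\beta\ge1+\max_{\mathcal K}\lambda$ be a Lipschitz constant for $H$, and hence for $\lambda$, on the unit neighborhood of $\mathcal K$. For $\theta\in\mathcal K$, define
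$$\rho(\theta):=\frac{\lambda(\theta)}{8p\beta},\qquad\tau(\theta):=\inf\{k\ge1:|T^k\theta-\theta|\ge\rho(\theta)/4\}.$$
In particular, $\tau=1$ where $\lambda=0$. We claim that
$$\operatorname{vol}\{\theta\in\mathcal K:\lambda(\theta)\tau(\theta)>s\}\le Ce^{-\eta s/8}\qquad\text{for all }s>0. \tag{12}$$

Fix $z\in\mathcal K$ with $\lambda(z)>0$. Let $\mathcal B$ be the ball of radius $\rho(z)$ around $z$, and let $\gamma=\lambda(z)/(4p)$. On $\mathcal B$ we have $\|H-H(z)\|\le\gamma/2$. The open $\gamma$-neighborhood of the spectrum of $-H(z)$ covers length at most $(2p-1)\gamma<\lambda(z)/2$ of the interval $[\lambda(z)/2,\lambda(z)]$. So some $a$ in this interval has distance at least $\gamma$ from that spectrum.

Consider two trajectories that remain in $\mathcal B$. Let $y_k^+$ and $y_k^-$ be the norms of the components of their difference in the eigenspaces of $-H(z)$ above and below $a$. Then
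$$y_{k+1}^+\ge(1+\eta a+\eta\gamma)y_k^+-\tfrac{\eta\gamma}2(y_k^++y_k^-),$$
$$y_{k+1}^-\le(1+\eta a-\eta\gamma)y_k^-+\tfrac{\eta\gamma}2(y_k^++y_k^-).$$
Subtracting gives $y_{k+1}^+-y_{k+1}^-\ge(1+\eta a)(y_k^+-y_k^-)$. An initial difference along a bottom eigenvector of $H(z)$ thus grows by a factor of at least $e^{\eta\lambda(z)k/4}$ in $k$ steps. By Fubini's theorem, the points whose iterates $0,\dots,k$ lie in $\mathcal B$ have volume at most $C\rho(z)^pe^{-\eta\lambda(z)k/4}$.

Suppose that $\theta\in\mathcal K$, $|\theta-z|\le\rho(z)/2$ and $\lambda(\theta)\tau(\theta)>s$. Then $\lambda(\theta)\le2\lambda(z)$, so the iterates of $\theta$ remain in $\mathcal B$ up to step $\lfloor s/(2\lambda(z))\rfloor$. Such points have volume at most $C\rho(z)^pe^{-\eta s/8}$. By Vitali's covering lemma, $\mathcal K\cap\{\lambda>0\}$ is covered by balls with centers $z_i$ and radii $\rho(z_i)/2$, such that the concentric balls of radii $\rho(z_i)/10$ are disjoint. Then $\sum_i\rho(z_i)^p\le C$, and (12) follows.

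By (11) and (12), for integers $k,m\ge1$ and for $M>0$,
$$\operatorname{vol}\{\theta_0\in\mathcal T:V_k\le m,\ \lambda(\theta_k)\tau(\theta_k)>M(m+\ln k)\}\le Ce^{Cm-\eta M(m+\ln k)/8}.$$
The sum of the right side over $k$ and $m$ tends to zero as $M\to\infty$. Taking $m=\lfloor V_k\rfloor+1$, we find that for almost every $\theta_0\in\mathcal T$ there is a finite $M$ with
$$\lambda(\theta_k)\tau(\theta_k)\le M(V_k+1+\ln k)\qquad\text{for all }k\ge1. \tag{13}$$

#### A.5.2 Length of a Trajectory

Fix $\theta_0\in\mathcal T$. By (2), $f_k$ decreases to a limit $f_\infty$, and $\sum_k|\nabla f(\theta_k)|^2<\infty$. The inequality of Łojasiewicz (1963), together with compactness, provides $c_1>0$ and $\vartheta\in(0,1)$ such that
$$|\nabla f|^2\ge c_1|f-f_\infty|^{1+\vartheta}\qquad\text{on }\mathcal K\cap\{|f-f_\infty|\le c_1\}.$$
With (2), this implies $f_k-f_\infty=O(k^{-1/\vartheta})$. By the Cauchy–Schwarz inequality,
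$$\sum_{k\le i<2k}|\theta_{i+1}-\theta_i|\le\sqrt{2\eta k(f_k-f_\infty)}=O\big(k^{(1-1/\vartheta)/2}\big).$$
Summing over dyadic values of $k$ gives
$$\sum_{k\ge1}(1+\ln k)\,|\theta_{k+1}-\theta_k|<\infty. \tag{14}$$

#### A.5.3 Conclusion

Take $\theta_0\in\mathcal T$ satisfying (13). Put $k_0=1$, $k_{i+1}=k_i+\tau(\theta_{k_i})$ and $\lambda_i=\lambda(\theta_{k_i})$. All $k_i$ are finite by (13). The definition of $\tau$ gives $\lambda_i\le C|\theta_{k_{i+1}}-\theta_{k_i}|$. Hence (14) implies $\sum_i\lambda_i(1+\ln k_i)<\infty$.

For $k_i\le k<k_{i+1}$ we have $\lambda(\theta_k)\le2\lambda_i$. By (13),
$$V_{k_{i+1}}\le(1+4M\lambda_i)V_{k_i}+4M\lambda_i(1+\ln k_i)+\sum_{k_i\le k<k_{i+1}}|\nabla f(\theta_k)|^2 .$$
The product of the factors $1+4M\lambda_i$ converges, and the additive terms are summable. So $\sup_kV_k<\infty$ almost everywhere on $\mathcal T$.

It remains to show that $\mathcal T_m:=\{\theta_0\in\mathcal T:\sup_kV_k\le m\}$ is null for every $m$. Let $\mathcal N_\varepsilon=\mathcal K\cap\{|\nabla f|\le\varepsilon\}$. Every trajectory from $\mathcal T_m$ eventually stays in $\mathcal N_\varepsilon$. By (11) and Fatou's lemma, $\operatorname{vol}(\mathcal T_m)\le e^{Cm}\operatorname{vol}(\mathcal N_\varepsilon)$. As $\varepsilon\to0$, the sets $\mathcal N_\varepsilon$ decrease to the critical set of $f$ in $\mathcal K$. That set is null, because $f$ is analytic and non-constant. ∎

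### A.6 Proof of Lemma 9

On $\mathcal K$, the quantities $f$, $|\nabla f|$ and $\|H\|$ are at most $b^{O(n)}$. For $c$ large, therefore, $\eta\|H\|\le1/2$, $\eta|\nabla f|\le1$ and $2\eta f\le1$ there.

We use the following result of Nguegnang et al. (2024, Proposition 3.2 of the arXiv version): if $\|D_j\|\le\delta$ for all $j$, then
$$\|W_j\|^2\le\|W_{n:1}\|^{2/n}+(n+1)^2\delta\qquad\text{for all }j.$$

Assume that (2) holds before step $k$. Lemma 1 gives $\|D_j(k)\|\le2R^2$. Also $f_k\le f_0\le2\kappa^2R^{2n}$, so
$$|W_{n:1}(k)|\le\kappa+\sqrt{2\kappa f_0}\le3\kappa^2R^n .$$
Hence $\|W_j(k)\|^2\le3\kappa^2R^2+2(n+1)^2R^2\le b^2$. Then $\theta_{k+1}\in\mathcal K$ and (2) holds at step $k$, which closes the induction.

By convexity, $\phi(W)\ge\phi(0)-|W|$. If $f_k\le\phi(0)-\gamma$, then $|W_{n:1}|\ge\gamma$, and so $|W_{n:2}|\ge\gamma/b$. By (1) and (6),
$$|\nabla f(\theta_k)|^2\ge|W_{n:2}|^2|G|^2\ge\frac{2\gamma^2}{\kappa b^2}f_k .$$
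The rate follows from (2). ∎

### A.7 Proof of Lemma 10

By (6), $|G|^2\ge1/\kappa$ on the given set. Let $J_j$ be the linear map $X\mapsto W_{n:j+1}XW_{j-1:1}\Sigma^{1/2}$, and let $b_j$ be its operator norm. The $j$-th diagonal block of $H$ is $J_j^\top J_j$, so $\operatorname{Tr}H\le p\sum_jb_j^2$. Moreover,
$$b_1=|W_{n:2}|\le\sqrt\kappa\,|\nabla f| .$$

For $j\ge2$, the block $H_{j1}$ is the sum of $J_j^\top J_1$ and the bilinear form
$$(X,X')\mapsto W_{n:j+1}XW_{j-1:2}X'G^\top .$$
This form has norm $|W_{n:j+1}|\,\|W_{j-1:2}\|\,|G|$, whereas $b_j\le|W_{n:j+1}|\,\|W_{j-1:2}\|\,\|W_1\|$. So for some $c_0>0$ depending only on the set and on $\kappa$,
$$\|H_{j1}\|\ge(2c_0-b_1)b_j .$$

Where $b_1^2+\lambda\ge c_0^2/2$, the quantity $\lambda^2+|\nabla f|^2$ is bounded away from zero, and (5) follows from compactness. Elsewhere $b_1\le c_0$, and the Cauchy–Schwarz inequality for the positive semidefinite form $H+\lambda I$ gives
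$$c_0^2b_j^2\le\|H_{j1}\|^2\le(b_j^2+\lambda)(b_1^2+\lambda)\le\tfrac12c_0^2b_j^2+\tfrac12c_0^2b_1^2+\lambda^2 .$$
Thus $b_j^2\le\kappa|\nabla f|^2+2\lambda^2/c_0^2$ for every $j$. ∎

### A.8 Proof of Theorem 12

Define
$$h:=2\sqrt{p/\delta},\qquad t:=\frac\delta{30n},\qquad K:=\Big\lceil\frac{48h^nt^{2-2n}\alpha^{2-n}}\eta\Big\rceil,\qquad\gamma:=\frac{\alpha^2}{2nK\eta}.$$
Since $n\le p$, we have $K\eta\le N^{O(n)}\alpha^{2-n}$ and $N^{-O(n)}\alpha^n\le\gamma\le\alpha^n$. For $c$ large, $h\alpha\le1/2$, $6\eta h^n\le1$, and Lemma 9 applies with $R=1$.

On the ball $|\theta|\le h\alpha$ we have $1/2\le|G|\le2$ and $|f-\phi(0)|\le2(h\alpha)^n$. Because $W_{n:1}$ is affine in each weight, the diagonal entries of $H$ are at most $(h\alpha)^{2n-2}$ there. All entries are at most $3(h\alpha)^{n-2}$ in absolute value. Hence
$$\operatorname{Tr}H\le p(h\alpha)^{2n-2},\qquad\|H\|_F^2\le9p^2(h\alpha)^{2n-4}. \tag{15}$$

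By Markov's inequality, $|\theta_0|^2\le h^2\alpha^2/2$ with probability at least $1-\delta/2$. Let $E$ be the event that this bound holds and $f_K>\phi(0)-\gamma$. We show that $\Pr(E)\le\delta/2$.

On $E$, inequality (2) gives
$$\eta\sum_{k<K}|\nabla f(\theta_k)|^2\le2(f_0-f_K)\le6(h\alpha)^n. \tag{16}$$
For $k\le K$, homogeneity of $W_{n:1}$ and convexity of $\phi$ give
$$\langle\theta_k,\nabla f(\theta_k)\rangle=n\langle G,W_{n:1}\rangle\ge n(f_k-\phi(0))\ge-n\gamma .$$
Therefore, for $k\le K$,
$$|\theta_k|^2\le|\theta_0|^2+2n\gamma K\eta+6\eta(h\alpha)^n\le|\theta_0|^2+2\alpha^2\le h^2\alpha^2. \tag{17}$$
So (15) applies up to step $K$. For $c$ large, the sum in (4) is then at most $N^{O(n)}(\alpha^n+\eta)\le1$.

Let $\varphi$ be the density of $\theta_0$. By (17), $\varphi(\theta_0)\le e\,\varphi(\theta_k)$ on $E$. For a measurable set $\mathcal N$, Lemma 7 with $g=\varphi\mathbf 1_{\mathcal N}$ yields
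$$\Pr(E,\ \theta_k\in\mathcal N)\le e^2\Pr(\theta_0\in\mathcal N)\qquad\text{for all }k\le K. \tag{18}$$

Take $\mathcal N=\{|W_{n:2}|\le(t\alpha)^{n-1}\}$. By rotation invariance, $|W_{n:2}(0)|/\alpha^{n-1}$ is distributed as a product of $n-1$ chi variables. Each is at most $t$ with probability at most $t$. The right side of (18) is thus at most $e^2nt\le\delta/4$.

On $E$, any $k<K$ with $\theta_k\notin\mathcal N$ satisfies $|\nabla f(\theta_k)|^2\ge(t\alpha)^{2n-2}/4$. By (16), there are at most $K/2$ such indices. Consequently
$$\frac K2\Pr(E)\le\sum_{k<K}\Pr(E,\ \theta_k\in\mathcal N)\le\frac{K\delta}4 .$$

With probability at least $1-\delta$, we therefore have $|\theta_0|\le1$ and $f_K\le\phi(0)-\gamma$. By Lemma 9, $f_k\le\epsilon$ once
$$k\ge K+\frac{9n^2\kappa^3}{\eta\gamma^2}\ln\frac\kappa\epsilon .$$
The right side is at most $N^{O(n)}\eta^{-1}\alpha^{-2n}\ln(2/\epsilon)$. ∎
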